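# A Short Proof of Convergence in Probability for Compressed Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compressed annealing is simulated annealing on a finite set in which a penalty multiplier increases to infinity while the temperature decreases to zero. For level irreducible neighborhood structures, Ohlmann, Bean and Henderson (2004) characterized the schedules under which the algorithm converges in probability to the set of global minima, extending a theorem of Hajek (1988). We give a short, self-contained proof of their theorem. It uses one matrix, which counts expected visits when temperature and pressure are held fixed. The row sums of this matrix prove sufficiency, and one of its rows proves necessity. The argument needs no induction over cups and no exit-time estimates for the time-inhomogeneous chain.

**Keywords:** simulated annealing, penalty methods, time-inhomogeneous Markov chains.

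## 1 Introduction

Let $\mathcal S$ be a finite set, $f$ a real-valued cost on $\mathcal S$, and $p\ge 0$ a measure of constraint violation. The problem of interest is

$$\mathbf{CP}\qquad \text{minimize } f(x)\quad\text{subject to: } p(x)=0,\ x\in\mathcal S .$$

Compressed annealing applies the Metropolis rule to $v_k(x)=f(x)+\lambda_kp(x)$, raising the "pressure" $\lambda_k$ as it lowers the temperature. Ohlmann, Bean and Henderson (2004) determined exactly when this procedure converges in probability, assuming monotone schedules and level irreducibility. Our purpose is to prove their theorem more simply.

### 1.1 Earlier Analyses of Annealing

The case $p\equiv0$ is due to Hajek (1988). His proof controls the time and place at which the chain leaves a cup by induction over nested cups, and then bounds the chance of an early exit by comparison with a birth-and-death chain. Ohlmann et al. (2004) carry out this plan for cups that deepen with time, using three auxiliary theorems and sixteen lemmas. Yao (2000) and Robini et al. (2002) had earlier given sufficient conditions for annealing with a growing multiplier.

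Several other methods are available when the energy does not change with time. Holley and Stroock (1988) use functional inequalities for reversible chains. Tsitsiklis (1989) estimates multistep transition probabilities over long intervals on which the chain is nearly homogeneous. Catoni (1991) and Trouvé (1996) develop large deviation estimates. Miclo (1996) and Chiang and Chow (1998) analyze the inhomogeneous exit problem through semigroups and backward equations. Connors and Kumar (1988) balance "orders of recurrence" across cuts to decide when a global minimum is hit with probability one, and Niemiro and Pokarowski (1995) use those orders to describe the tail $\sigma$-field.

### 1.2 Motivation of the Approach

Hitting times are hard to analyze when the transition matrix changes at every step. We therefore estimate them only for the *frozen* chain, which uses one matrix forever. By Cramer's rule, the resulting quantities are rational functions of the acceptance probabilities. A bounded quantity of this kind has finite total variation along the schedule, so the errors caused by freezing are summable. The passage to the actual algorithm then takes one drift inequality for sufficiency and one telescoping sum for necessity.

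The ingredients have precedents. Anily and Federgruen (1987) deduce bounded variation of stationary distributions from rationality, and our telescoping sum is the familiar one from proofs of strong ergodicity. Mean hitting times are the classical Lyapunov functions of Foster (1953). Solving a frozen Poisson equation and paying for its variation is standard in stochastic approximation (Benveniste et al., 1990); see also Miclo (1998) on occupation times of annealing processes.

Estimates such as our Lemma 2 are well known in metastability theory (Freidlin and Wentzell, 1984; Bovier et al., 2002), and Betz and Le Roux (2016) work systematically with escape probabilities of nonreversible chains. Our proof of that lemma combines balance across cuts, as in Connors and Kumar (1988), with the sorting idea of Hendrickx and Tsitsiklis (2013). The set of all states deeper than a given threshold is used by Manzo et al. (2004). What we contribute is a way to combine these ideas into a short proof of the sharp criterion. No result of the cited papers is assumed.

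In §2 we record the properties of the schedules. In §3 we describe the chain and state the theorem. The frozen chain is treated in §4 and §5, and §6 finishes the proof. An appendix covers the alternative step count used by Ohlmann et al. (2004).

## 2 Dynamics

Let $n=|\mathcal S|$, and let $N(x)\subseteq\mathcal S$ be the neighborhood of $x$. Two assumptions are in force throughout.

**Assumption 1.** *Neighbors are generated by a stochastic matrix $\Gamma$, with $\Gamma(x,y)>0$ exactly when $y\in N(x)$. Its smallest positive entry is denoted $c_0$.*

**Assumption 2.** *The deterministic sequence $\eta_k\in(0,1)$ is nonincreasing with limit $0$. The deterministic sequence $\lambda_k\ge0$ is nondecreasing with limit $\infty$.*

The usual choice is $\eta_k=\exp(-1/\tau_k)$, where $\tau_k$ is the temperature.

Order $\mathbb R^2$ by declaring $(a_1,a_2)\succ(a_1',a_2')$ if $a_2>a_2'$, or if $a_2=a_2'$ and $a_1>a_1'$. This total order is compatible with addition, and we write $\vee$ for the maximum. The *level* of a state is $H(x)=(f(x),p(x))$, and "lower" always refers to levels. The *weight* of a pair $a=(a_1,a_2)$ is

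$$w_k(a)=\eta_k^{\,a_1+\lambda_ka_2}.$$

If $a\succ0$, the exponent is nondecreasing and eventually positive. Hence

$$w_k(a+a')=w_k(a)w_k(a'),\qquad\text{and } w_k(a)\text{ eventually decreases to }0\text{ if }a\succ0. \tag{1}$$

In particular, $a\succeq a'$ implies $w_k(a)\le w_k(a')$ for large $k$. Only finitely many such comparisons occur below, and we always take $k$ large enough for all of them.

Call a sequence a *polynomial* if it is a finite linear combination of weights with constant coefficients. A sequence $(z_k)$, defined for large $k$, has *bounded variation* if $\sum_k|z_{k+1}-z_k|<\infty$.

**Lemma 1.** *A bounded ratio of polynomials has bounded variation.*

*Proof.* We may assume that the numerator is not zero. In both numerator and denominator, collect like terms and factor out the term whose pair is smallest. The ratio becomes

$$c\,w_k(a)\,\frac{1+\theta_k}{1+\theta_k'},$$

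where $c\neq0$ and $\theta_k,\theta'_k$ are linear combinations of weights of pairs $\succ0$. By (1), $\theta_k$ and $\theta_k'$ tend to zero and have bounded variation. Boundedness of the ratio forces $a\succeq0$, so $w_k(a)$ has bounded variation too. Finally, bounded variation is preserved by products, and by reciprocals of sequences bounded away from zero. $\square$

## 3 Markov Chain Model and Terminology

Compressed annealing is the Markov chain $(Y(k):k\ge0)$ on $\mathcal S$ whose transition matrix at step $k$ has off-diagonal entries

$$Q_k(x,y)=\Gamma(x,y)\,\eta_k^{[v_k(y)-v_k(x)]^+}.$$

The initial distribution is arbitrary, and the row vector $\mu_k$ denotes the law of $Y(k)$. For large $k$, the function $v_k$ orders the states as $H$ does, so

$$Q_k(x,y)=\Gamma(x,y)\,\frac{w_k(H(x)\vee H(y))}{w_k(H(x))},\qquad x\ne y. \tag{2}$$

From then on, all entries of $Q_k$, including the diagonal ones, are polynomials.

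### 3.1 Barriers and Depths

An *arc* is a pair $(x,y)$ with $y\in N(x)$ and $y\neq x$. Its level is $H(x)\vee H(y)$. A state $y$ is *accessible from $x$ at level $h$* if some path of arcs from $x$ to $y$, possibly of length zero, contains only states of level $\preceq h$. Let $\Phi(x,y)$ be the lowest such $h$.

The topology $(\mathcal S,N,f,p)$ is *level irreducible* if each state can be reached from every other and $\Phi(x,y)=\Phi(y,x)$ for all $x,y$. The *barrier* from $x$ to $y$ is $b(x,y)=\Phi(x,y)-H(x)\succeq0$. Under level irreducibility,

$$b(x,y)-b(y,x)=H(y)-H(x). \tag{3}$$

Let $\mathcal G^*$ be the set of *global minima*, the states of lowest level. These are the optimal solutions of **CP** whenever it is feasible. The *depth pair* of $x\notin\mathcal G^*$ is

$$D(x)=(S(x),P(x))=\min\{b(x,y):H(y)\prec H(x)\},$$

and global minima have infinite depth. A state is a *local minimum* if $D(x)\succ0$.

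A *cup* is a nonempty set consisting of all states accessible from a given state at a given level. Its *bottom* is the set of its lowest states. The depth pair of a cup $C\ne\mathcal S$ is the level of the lowest arc leaving $C$ minus the level of the bottom. Cups are needed only to state the theorem.

### 3.2 Necessary and Sufficient Condition

**Theorem 1** (Ohlmann, Bean and Henderson, 2004). *Suppose that Assumptions 1 and 2 hold and that the topology is level irreducible.*

*(a) If $x$ is not a local minimum, then $\mathbb P\{Y(k)=x\}\to0$.*

*(b) Let $B$ be the bottom of a cup with depth pair $(S,P)$, and suppose that the states of $B$ are local minima with that depth pair. Then $\mathbb P\{Y(k)\in B\}\to0$ if and only if*
$$\sum_{k=0}^\infty\eta_k^{[S+\lambda_kP]^+}=\infty .$$

*(c) Let $(S^*,P^*)$ be the largest depth pair of a local, nonglobal minimum, or $(0,0)$ if there is none. Then $\mathbb P\{Y(k)\in\mathcal G^*\}\to1$ if and only if*
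$$\sum_{k=0}^\infty\eta_k^{[S^*+\lambda_kP^*]^+}=\infty .$$

We obtain all three parts from a statement about a single state.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $x\notin\mathcal G^*$.*

*(a) If $\sum_kw_k(D(x))=\infty$, then $\mu_k(x)\to0$.*

*(b) If $\sum_kw_k(D(x))<\infty$, then $\liminf_k\mu_k(x)>0$.*

Ohlmann et al. (2004) arrange for uphill moves to climb one level at a time by inserting artificial states, at which a clock is paused. We work directly with the algorithm and need no such property. Theorem 1 also holds if the artificial moves are counted as steps, as the appendix shows.

### 3.3 Outline of Proof

In §4 we show that the frozen chain crosses a barrier $b$ before returning to its starting point with probability of order $w_k(b)$. In §5 we stop the frozen chain at the states deeper than $x$, and multiply its matrix of expected visits by $w_k(D(x))$. The result, $M_k$, is bounded and therefore has bounded variation. In §6 the row sums of $M_k$ serve as a Lyapunov function when the series diverges. When the series converges, row $x$ of $M_k$ solves the forward equation up to a summable error.

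## 4 Crossing a Barrier

From now on the topology is level irreducible. Fix a large $k$, and let $(X_j:j\ge0)$ be the homogeneous chain with matrix $Q_k$. It is finite and irreducible. Write $\mathbb P_x^k$ for its law when started at $x$, and set

$$\sigma_A=\min\{j\ge1:X_j\in A\},\qquad e_k(x,y)=\mathbb P^k_x\{\sigma_y<\sigma_x\}.$$

The notation $\asymp$ means that the ratio of the two sides stays between positive constants as $k\to\infty$.

**Lemma 2.** *For distinct states $x$ and $y$, $\ e_k(x,y)\asymp w_k(b(x,y))$.*

*Proof.* We drop the subscript $k$ and put $\Phi=\Phi(x,y)$. For a nonempty proper subset $A$ of $\mathcal S$, let $h(A)$ be the lowest level of an arc leaving $A$. By level irreducibility, such an arc has a return path that goes no higher, and that path contains an arc entering $A$. Thus $h(A^c)\preceq h(A)$, and by symmetry $h(A^c)=h(A)$.

Start the chain at $x$ and stop it at $\sigma_y$. Let $\nu(s)$ be the expected number of visits to $s$ at times $0,\dots,\sigma_y-1$, and put $u(s)=\nu(s)/w(H(s))$. Then $u(y)=0$. Also $\nu(x)=1/e(x,y)$, because the number of visits to $x$ is geometric. By (2), the expected number of steps from $A$ to $A^c$ is

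$$F(A)=\sum_{s\in A,\ s'\notin A}u(s)\,\Gamma(s,s')\,w(H(s)\vee H(s')),$$

so that

$$c_0\,w(h(A))\min_Au\ \le\ F(A)\ \le\ n^2\,w(h(A))\max_Au. \tag{4}$$

Exits from $A$ and entrances to $A$ alternate, and the path runs from $x$ to $y$. Therefore

$$F(A)=F(A^c)+I\{x\in A\}\qquad\text{if }y\notin A. \tag{5}$$

Let $0=u_0<u_1<\dots<u_m$ be the distinct values of $u$, where $m<n$. For $1\le i\le m$ take $A=\{s:u(s)\ge u_i\}$, which does not contain $y$. If $x\in A$, every path from $x$ to $y$ leaves $A$, so $h(A)\preceq\Phi$. In (5), use (4) to bound $F(A)$ from below and $F(A^c)$ from above, and then divide by $w(h(A))=w(h(A^c))$. With $c_1=n^2/c_0$, this gives

$$u_i\le c_1\left(u_{i-1}+\frac{I\{u_i\le u(x)\}}{w(\Phi)}\right).$$

Iterating from $u_0$ up to $u(x)$, and then from $u(x)$ up to $u_m$, yields

$$u(x)\le \frac{n\,c_1^n}{w(\Phi)},\qquad \max_{\mathcal S}u\le c_1^n\,u(x). \tag{6}$$

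For a lower bound on $u(x)$, let $A$ consist of $x$ and the states reachable from $x$ along arcs of level $\prec\Phi$. Then $y\notin A$ and $h(A)\succeq\Phi$. By (5), (4) and (6),

$$1\le F(A)\le n^2c_1^n\,w(\Phi)\,u(x).$$

Hence $w(\Phi)u(x)\asymp1$. Since $w(\Phi)u(x)=w(b(x,y))/e(x,y)$, the lemma follows. $\square$

## 5 Waiting for a Deeper State

Fix $x\notin\mathcal G^*$, write $D=D(x)$, and split $\mathcal S$ into

$$L=\{z:D(z)\succ D\},\qquad U=\{y:D(y)\preceq D\}.$$

Then $x\in U$ and $\mathcal G^*\subseteq L$. For $s,y\in U$, let $G_k(s,y)$ be the expected number of visits to $y$ at times $0,\dots,\sigma_L-1$ under $\mathbb P_s^k$. Thus $G_k$ is the inverse of the restriction of $I-Q_k$ to $U\times U$. Extend it by zero to $\mathcal S\times\mathcal S$, and define

$$M_k=w_k(D)\,G_k.$$

**Theorem 3.** *Under the hypotheses of Theorem 1, the following hold.*

*(a) Every entry of $M_k$ is bounded and has bounded variation.*

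*(b) There is a constant $c_2>0$ such that $M_k(x,x)\ge c_2$ for large $k$.*

*(c) For $z\in L$ and $y\in\mathcal S$, $\ (Q_kM_k)(z,y)=o(w_k(D))$.*

The proof uses two observations about barriers.

**Lemma 3.** *Let $y\in U$.*

*(a) Some $z\in L$ satisfies $b(y,z)\preceq D$.*

*(b) If $z\in L$ and $H(y)\preceq H(z)$, then $b(y,z)\succeq b(z,y)\succ D$.*

*Proof.* (a) Let $z$ be a lowest state among those accessible from $y$ at level $H(y)+D$. Suppose that $D(z)\preceq D$. Then a still lower state is accessible from $z$ at level $H(z)+D\preceq H(y)+D$, contrary to the choice of $z$. So $z\in L$.

(b) The first inequality follows from (3). Suppose that $b(z,y)\preceq D$. At level $H(z)+D$ one can then travel from $z$ to $y$ and, because $y\in U$, onward to a state lower than $y$. That state is also lower than $z$, which contradicts $D(z)\succ D$. $\square$

*Proof of Theorem 3.* For $y\in U$, the strong Markov property gives $G_k(s,y)\le G_k(y,y)=1/\mathbb P^k_y\{\sigma_L<\sigma_y\}$. The event $\{\sigma_L<\sigma_y\}$ is the union over $z\in L$ of the events $\{\sigma_z<\sigma_y\}$, so

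$$\max_{z\in L}e_k(y,z)\ \le\ \frac1{G_k(y,y)}\ \le\ \sum_{z\in L}e_k(y,z). \tag{7}$$

(a) By (7) and Lemmas 2 and 3(a), $G_k(y,y)=O(1/w_k(D))$. Thus $M_k$ is bounded. Its entries are ratios of polynomials by Cramer's rule, so Lemma 1 applies.

(b) Every $z\in L$ has $b(x,z)\succeq D$. This follows from the definition of $D(x)$ if $z$ is lower than $x$, and from Lemma 3(b) otherwise. By (7) and Lemma 2, $1/G_k(x,x)=O(w_k(D))$.

(c) We must show that $(Q_kG_k)(z,y)\to0$, and we may assume that $y\in U$. This entry is the expected number of visits to $y$ before $\sigma_L$ under $\mathbb P_z^k$. Hence

$$(Q_kG_k)(z,y)=\mathbb P_z^k\{\sigma_y<\sigma_L\}\,G_k(y,y)\le e_k(z,y)\,G_k(y,y).$$

If $H(y)\preceq H(z)$, then Lemma 2 and part (a) bound the right side by $O(w_k(b(z,y)-D))$. This tends to zero by Lemma 3(b). If $H(y)\succ H(z)$, then (7), Lemma 2 and (3) bound it by

$$\frac{e_k(z,y)}{e_k(y,z)}\asymp w_k(H(y)-H(z))\to0. \qquad\square$$

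## 6 Proof of Main Result

We return to the inhomogeneous chain $Y$, keeping the notation of §5.

*Proof of Theorem 2(a).* Let $g_k$ be the column vector of row sums of $M_k$. It vanishes on $L$, and on $U$ it is $w_k(D)$ times the mean time the frozen chain takes to reach $L$. Conditioning on the first step, and using Theorem 3(c), we get

$$Q_kg_k=g_k-w_k(D)\ \text{ on }U,\qquad Q_kg_k=o(w_k(D))\ \text{ on }L.$$

By Theorem 3(a) there is a constant $K\ge2$ with $g_k\le K$. Put $\alpha_k=w_k(D)/K$, which is at most $1/2$ for large $k$. Then $Q_kg_k\le(1-\alpha_k)g_k+o(\alpha_k)$ on all of $\mathcal S$.

To absorb the dependence of $g_k$ on $k$, set

$$r_k=\sum_{j\ge k}\|g_{j+1}-g_j\|_\infty,\qquad V_k=g_k+r_k .$$

Then $0\le V_{k+1}\le V_k$, and $r_k\to0$ by Theorem 3(a). Moreover, $Q_kV_k\le(1-\alpha_k)V_k+\alpha_kr_k+o(\alpha_k)$. So for each $\epsilon>0$ and all large $k$,

$$Q_kV_k-\epsilon\le(1-\alpha_k)(V_k-\epsilon). \tag{8}$$

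Since $\mu_{k+1}V_{k+1}\le\mu_kQ_kV_k$, it follows that

$$\mu_{k+1}V_{k+1}-\epsilon\le(1-\alpha_k)(\mu_kV_k-\epsilon).$$

Because $\sum_k\alpha_k=\infty$, iteration gives $\limsup_k\mu_kV_k\le\epsilon$. Thus $\mu_kV_k\to0$. By Theorem 3(b), $c_2\,\mu_k(x)\le\mu_kV_k$, so $\mu_k(x)\to0$. $\square$

*Proof of Theorem 2(b).* First, $\mu_k$ is strictly positive for large $k$. Indeed, a path from $\mathcal G^*$ to $x$ contains an uphill arc, and the initial state $s$ of that arc has $Q_k(s,s)>0$ for large $k$. By going to $s$ and waiting there, the chain can then move between any two states in exactly $2n$ steps.

Let $\rho_k$ be row $x$ of $M_k$. Under $\mathbb P_x^k$, row $x$ of $G_k$ counts visits at times $0,\dots,\sigma_L-1$, whereas row $x$ of $G_kQ_k$ counts visits at times $1,\dots,\sigma_L$. The two counts differ by one visit at each end, so $\|\rho_kQ_k-\rho_k\|_1\le2w_k(D)$. By the hypothesis and Theorem 3(a),

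$$\sum_k\|\rho_kQ_k-\rho_{k+1}\|_1<\infty.$$

Choose $j$ so large that $\mu_j$ is strictly positive, Theorem 3(b) applies from $j$ onward, and the terms with $k\ge j$ sum to at most $c_2/2$. A stochastic matrix does not increase the $\ell^1$ norm of a row vector, so telescoping gives

$$\|\rho_jQ_j\cdots Q_{k-1}-\rho_k\|_1\le c_2/2\qquad\text{for all }k>j.$$

Take $\gamma>0$ with $\mu_j\ge\gamma\rho_j$. Then, for all $k>j$,

$$\mu_k(x)\ge\gamma\,(\rho_jQ_j\cdots Q_{k-1})(x)\ge\gamma\,(\rho_k(x)-c_2/2)\ge\gamma c_2/2. \qquad\square$$

*Proof of Theorem 1.* For a pair $(S,P)\succeq0$, the term $\eta_k^{[S+\lambda_kP]^+}$ equals $w_k((S,P))$ for large $k$.

A state that is not a local minimum has depth $0$, and $w_k(0)=1$. Theorem 2(a) therefore gives part (a). Part (b) is Theorem 2 applied to each state of $B$.

For part (c), every $x\notin\mathcal G^*$ has $D(x)\preceq(S^*,P^*)$. If the series diverges, so does $\sum_kw_k(D(x))$ for each such $x$, and Theorem 2(a) gives $\mu_k(\mathcal G^*)\to1$. If the series converges, apply Theorem 2(b) to a nonglobal minimum of depth $(S^*,P^*)$. $\square$

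## 7 Conclusion

Both halves of the convergence criterion follow from the matrix $M_k$. Its row sums show that probability drains from $x$ when $\sum_kw_k(D(x))$ diverges, and its row at $x$ shows that some probability remains when the series converges. The schedules enter only through (1) and (2), so rising pressure requires no separate analysis. With $p\equiv0$, the same argument proves Hajek's discrete-time theorem.

## Appendix: Counting Artificial Moves

Ohlmann et al. (2004) replace each uphill arc $(y,z)$ that skips levels by a ladder, with one artificial state at each skipped level of $\mathcal S$. The first rung is proposed from $y$ with probability $\Gamma(y,z)$. From an artificial state the next rung is always proposed. Acceptance follows the usual rule, and a rejection sends the process back to the foot $y$.

Step $k$ of the resulting chain $\hat Y$ uses the parameters at clock time $T(k)$. Here $T(0)=0$, and the clock advances by one exactly when a step ends at a real state. If there are $\ell$ levels, then

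$$\lfloor i/\ell\rfloor\le T(k+i)-T(k)\le i. \tag{9}$$

At a large clock time $t$, the acceptance probabilities along a ladder multiply to $w_t(H(z)-H(y))$. So $\hat Y$, observed at real states and indexed by its clock, eventually has the transition matrices $Q_t$ treated above. Here we prove Theorem 1 for $\hat Y(k)$ indexed by steps. Nothing in §§2–6 depends on this appendix.

**The frozen chain.** Count the returns to the foot of a ladder as arcs. Write $\bar s$ for the foot of an artificial state $s$, and put $\bar s=s$ if $s$ is real. The states $s$ and $\bar s$ are mutually accessible at level $H(s)$, and accessibility between real states is unchanged. Hence the enlarged topology has

$$\hat\Phi(s,s')=H(s)\vee\Phi(\bar s,\bar s')\vee H(s').$$

It is therefore level irreducible, real states keep their depths, and artificial states have depth $0$.

For large $t$ the transition matrix $\hat Q_t$ has the form (2). On return arcs the coefficient $\Gamma$ is replaced by a polynomial $1-w_t(a)\in[1/2,1]$ with $a\succ0$. Sections 4 and 5 use only that the coefficients on arcs are polynomials lying between a positive constant and $1$. So Lemma 2, Theorem 3 and (8) hold for $\hat Q_t$.

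**Divergent series.** Let $x\notin\mathcal G^*$ have $\sum_tw_t(D(x))=\infty$, and fix $\epsilon>0$ and $\Lambda>1$. Choose $j$ so that, for $t\ge\lfloor j/\ell\rfloor$, inequality (8) holds, $V_t\le K+1$, and $\alpha_t$ is nonincreasing and at most $1/2$. Put $Z_k=V_{T(k)}(\hat Y(k))$, and let $\mathcal F_k$ be the history up to step $k$. Since $V_t$ is nonincreasing in $t$, (8) gives

$$\mathbb E[Z_{k+1}-\epsilon\mid\mathcal F_k]\le(1-\alpha_{T(k)})(Z_k-\epsilon),\qquad k\ge j. \tag{10}$$

For a horizon $q>j$, define $A_k=\sum_{i=0}^{q-k-1}\alpha_{T(k)+i}$ for $j\le k\le q$. Then $A_q=0$ and $A_{k+1}\ge A_k-1$. For large $q$ we also have $A_j\ge\sum_{t=j}^{q-1}\alpha_t>\Lambda$. The stopping time $\kappa=\min\{k\ge j:A_k\le\Lambda\}$ thus satisfies, by (9),

$$\Lambda-1\le A_\kappa\le\sum_{k=\kappa}^{q-1}\alpha_{T(k)}\le\ell A_\kappa\le\ell\Lambda .$$

Let $W_k=\prod_{i=\kappa}^{k-1}(1-\alpha_{T(i)})^{-1}$. As $e^\alpha\le(1-\alpha)^{-1}\le e^{2\alpha}$ on $[0,1/2]$, we have $e^{\Lambda-1}\le W_q\le e^{2\ell\Lambda}$. By (10), $W_k(Z_k-\epsilon)$ is a supermartingale from time $\kappa$ onward, so $\mathbb E[W_q(Z_q-\epsilon)]\le K+1$. Therefore

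$$\mathbb E[Z_q]\le e^{1-\Lambda}\left(K+1+\epsilon\, e^{2\ell\Lambda}\right).$$

Let $q\to\infty$, then $\epsilon\to0$, and then $\Lambda\to\infty$. We obtain $\mathbb E[Z_q]\to0$, and Theorem 3(b) gives $\mathbb P\{\hat Y(q)=x\}\to0$. As in §6, this proves part (a) and the "if" halves of parts (b) and (c).

**Convergent series.** Let $x\notin\mathcal G^*$ have $\sum_tw_t(D(x))<\infty$. Then $D(x)\succ0$, so $x$ belongs to

$$B_x=\{y:H(y)=H(x),\ b(x,y)\prec D(x)\}.$$

Let $R$ consist of the states $z\notin B_x$ that are global minima or have $\sum_tw_t(D(z))<\infty$. Take $y\in B_x$ and $z\in R$. If $H(z)\preceq H(x)$, then $D(x)\preceq b(x,z)\preceq b(x,y)\vee b(y,z)$, so $b(y,z)\succeq D(x)$. Otherwise $b(y,z)\succeq b(z,y)\succeq D(z)$. In both cases $\sum_te_t(y,z)<\infty$ by Lemma 2.

Let $\phi_t(s)$ be the probability that the frozen chain started at $s$ visits $B_x$ before $R$, counting time $0$. By Cramer's rule and Lemma 1, $\phi_t$ has bounded variation. Off $B_x$ we have $\hat Q_t\phi_t\ge\phi_t$, and for $y\in B_x$ we have $\hat Q_t\phi_t(y)\ge\phi_t(y)-\sum_{z\in R}e_t(y,z)$. Thus, for large $k$, the conditional expected decrease of $\phi_{T(k)}(\hat Y(k))$ in step $k$ is at most $\delta_{T(k)}$, where

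$$\delta_t=\|\phi_{t+1}-\phi_t\|_\infty+\sum_{y\in B_x,\,z\in R}e_t(y,z)$$

is summable. By (9), $\sum_{k\ge j}\delta_{T(k)}\le\ell\sum_{t\ge\lfloor j/\ell\rfloor}\delta_t\le1/2$ for large $j$. Irreducibility lets us choose such a $j$ with $\mathbb P\{\hat Y(j)=x\}>0$. Since $\phi_t(x)=1$,

$$\mathbb E[\phi_{T(k)}(\hat Y(k))]\ge\tfrac12\,\mathbb P\{\hat Y(j)=x\}\qquad\text{for all }k\ge j.$$

The function $\phi_t$ is at most $1$ and vanishes on $R$. By the divergent case, the probability of lying outside $B_x\cup R$ tends to zero. Hence $\liminf_k\mathbb P\{\hat Y(k)\in B_x\}>0$.

In part (b), any $x\in B$ has $B_x\subseteq B$, because leaving the cup requires a climb of at least $D(x)$. In part (c), take $x$ of depth $(S^*,P^*)$ and note that $B_x$ is disjoint from $\mathcal G^*$. This proves both "only if" halves. $\square$
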